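# Near-Optimal $\mathcal H_\infty$ Control from Coarse Models without a Stability Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy experiments are needed to find a controller whose worst-case $\ell_2$ gain on an unknown plant is within $\varepsilon$ of optimal. The plant is stable, strictly causal and SISO, and the objective is weighted mixed sensitivity. The plant is known to lie in a band of fixed width around a coarse frequency response. This band determines an explicit threshold, and we compete with the larger of the plant's optimal gain and any fixed level above the threshold.

We show that every model in the band has one test input with the following property: if plant and model agree on that input to order $\varepsilon$, then a nonlinear controller built from the model meets the goal. For plants of order $n$ and a fixed noise level, this gives an adaptive procedure with $\widetilde O(n/\varepsilon^2)$ experiments. The constants depend on the band, the weights and the level, but not on the stability radius $\rho$.

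Under a nondegeneracy condition on the coarse model, this rate is optimal up to logarithms, and every procedure that returns a linear controller needs $\Omega(1/((1-\rho)\varepsilon^2))$ experiments. We also show that the threshold cannot in general be lowered. The controller has unbounded memory, and the estimator is not computationally efficient.

## 1 Introduction

A standard route from data to a controller has two steps. One bounds the $\mathcal H_\infty$ distance between the plant and a fitted model, and then designs a controller that tolerates every error of that size. Tu, Boczar, Packard and Recht [1] made the first step quantitative. They asked how accurately a system has to be identified before it can be controlled, and posed the end-to-end sample complexity as an open problem.

The cost of this route is driven by narrow resonances. A mode with poles of modulus $\rho$ occupies a frequency interval of width about $1-\rho$. Excluding such a mode of height $\varepsilon$ at every frequency takes on the order of $1/((1-\rho)\varepsilon^2)$ experiments, even for a plant of low order. For a worst-case objective the search appears unavoidable, because a disturbance can put all its energy on the mode that was missed.

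We show that linear controllers do need this search, and that nonlinear controllers, given a coarse prior, do not. A narrow feature of the plant affects only narrowband signals. Such signals can be predicted, and a controller with preview has performance to spare. The spare performance pays for not knowing the feature. The difficulty is to make this trade for every disturbance, with no additive transient term and no knowledge of where the features are.

### 1.1 A sample complexity bound for $\mathcal H_\infty$ control

We identify a real sequence $x$ with its transform $\sum_t x_tz^{-t}$ on the unit circle $\mathbb T$. Signals start at $t=0$, and $[x]_T$ keeps the samples at times $t<T$. We write $\|\cdot\|_p$ for the $L^p(\mathbb T)$ norm under normalized measure. Thus $\|\cdot\|:=\|\cdot\|_2$ is both the $\ell_2$ norm and the $\mathcal H_2$ norm, with inner product $\langle x,y\rangle=\operatorname{Re}\int x^*y$. The stable causal real rational functions are denoted by $\mathcal{RH}_\infty$.

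A *plant* is a strictly causal scalar $G\in\mathcal{RH}_\infty$. A *controller* is any causal measurable map $K$. The loop is

$$y=Gu+d,\qquad u=K(y),\qquad v=(W_1y,\,W_2u),$$

with fixed weights such that $W_1,W_2,W_2^{-1}\in\mathcal{RH}_\infty$. Let $J(G,K)$ be the smallest number for which $\|v\|\le J(G,K)\|d\|$ for all $d\in\ell_2$. Put $J^\star(G)=\inf_KJ(G,K)$.

**Definition (Band and threshold).** Let $G_0$ be a plant, and let $\kappa:\mathbb T\to(0,\infty)$ be continuous with $\kappa(\bar z)=\kappa(z)$. The band $\mathcal P$ consists of the plants with $|G-G_0|\le\kappa$ on $\mathbb T$. Its subset of plants of McMillan degree at most $n$ is $\mathcal P_n$. Its threshold is

$$J_{\rm pt}:=\max_{\mathbb T}\frac{|W_1W_2|}{\sqrt{|W_2|^2+|W_1|^2(|G_0|-\kappa)_+^2}}.\tag{1.1}$$

The threshold is the gain attainable when each frequency is treated separately and causality is ignored. Fix a level $\gamma>0$ and put $J_\gamma(G)=\max\{J^\star(G),\gamma\}$. We call $K$ *$\varepsilon$-good for $G$* if $J(G,K)\le J_\gamma(G)+\varepsilon$. Throughout, $c$ and $C$ denote positive constants that depend only on $G_0,\kappa,W_1,W_2,\gamma$ and may change from line to line.

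The level $\gamma$ can be inactive even for wide bands. Strict causality gives $J^\star(G)\ge|W_1(\infty)|$ for every plant. Take, for example,

$$G_0=z^{-1},\qquad \kappa=0.8,\qquad W_1=\frac1{1-0.9z^{-1}},\qquad W_2=0.1,\qquad\gamma=1.\tag{1.2}$$

Here $J_{\rm pt}<0.5$, and $J_\gamma=J^\star$ on a band with 80% uncertainty at every frequency.

**Theorem 1.1 (Main result, one test input).** Let $\gamma>J_{\rm pt}$. There are constants $c>0$ and $s>2$ such that every model $\widehat G\in\mathcal P$ has a test input $\psi$, with $\|\psi\|\le\|\psi\|_s=1$, having the following property. For every $\varepsilon\in(0,1]$ there is a controller $K$ such that, for all $G\in\mathcal P$,

$$\|(G-\widehat G)\psi\|\le c\varepsilon\quad\Longrightarrow\quad J(G,K)\le J_\gamma(\widehat G)+\varepsilon/2\le J_\gamma(G)+\varepsilon .$$

Neither the order nor the poles of $G$ and $\widehat G$ enter the constants. By Hölder's inequality,

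$$\|\Delta\psi\|\le\|\Delta\|_\infty^{2/s}\,\|\Delta\|^{1-2/s}\,\|\psi\|_s.\tag{1.3}$$

A small $\mathcal H_2$ error therefore suffices, even if the $\mathcal H_\infty$ error is as large as the band allows.

We now use the query model of [1]. An experiment applies $u\in\mathbb R^T$ with $\|u\|\le1$, and returns $Y=[Gu]_T$ plus independent $N(0,\sigma^2I_T)$ noise. A *learner* runs $m$ experiments and returns a controller. It may randomize and choose its inputs adaptively.

**Theorem 1.2 (Main result, upper bound).** Let $\gamma>J_{\rm pt}$, $n\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a learner with

$$m\le C\,\frac{\sigma^2+\varepsilon}{\varepsilon^2}\Big(n\log\frac{2n}{\varepsilon}+\log\frac1\delta\Big)\log\frac2\delta,\qquad T\le Cn^2\varepsilon^{-C},$$

that for every $G\in\mathcal P_n$ returns an $\varepsilon$-good controller with probability at least $1-\delta$.

**Theorem 1.3 (Main result, lower bounds).** Assume $J_{\rm pt}<\gamma\le J^\star(G_0)<\|W_1\|_\infty$. There is $c>0$ such that the following hold for all $\varepsilon\le c$ and all $T$.

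(a) Let $n\ge1/c$. A learner that returns an $\varepsilon$-good controller with probability at least $1-c$ for every $G\in\mathcal P_n$ needs $m\ge c\sigma^2n/\varepsilon^2$.

(b) Let $n\ge\deg G_0+2$ and $1-c\le\rho<1$. Suppose a learner returns linear, possibly time-varying, controllers. If it succeeds with probability at least $1-c$ for every $G\in\mathcal P_n$ with poles in $|z|\le\rho$, then

$$m\ge\frac{c\,\sigma^2}{(1-\rho)\,\varepsilon^2}.$$

Example (1.2) satisfies this assumption. For $\sigma^2\ge\varepsilon$ and small fixed $\delta$, the number of experiments needed on $\mathcal P_n$ is thus $\widetilde\Theta(\sigma^2n/\varepsilon^2)$. With linear controllers it is infinite, as one sees by letting $\rho\to1$.

The last result shows that $J_{\rm pt}$ is the right threshold.

**Theorem 1.4 (Main result, sharpness of the threshold).** Assume $\max\{\gamma,J^\star(G_0)\}<J_{\rm pt}$ and $n\ge\deg G_0+2$. There is $\varepsilon>0$ such that no learner with fixed finite $m$ and $T$ returns an $\varepsilon$-good controller with probability at least $2/3$ for every $G\in\mathcal P_n$.

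Appendix A proves a qualitative form of the robustness guarantee for general MIMO interconnections.

## 2 Related Work

### 2.1 Coarse identification and control

Identification in $\mathcal H_\infty$ goes back to Helmicki, Jacobson and Nett [2]. With unit-energy inputs, [1] obtains error $\varepsilon$ from $\widetilde O(\sigma^2r/\varepsilon^2)$ experiments, where the truncation length $r$ grows like $1/(1-\rho)$.

The closest end-to-end result is due to Boczar, Matni and Recht [3]. They bound the excess $\mathcal H_\infty$ cost of a linear controller by $O(\sqrt{\sigma^2r/m})$ for FIR plants of length $r$. Theorem 1.2 replaces the memory length by the order, at the price of a prior band. Such a band is what [1] supplies when run at a fixed accuracy. For quadratic stochastic costs, see the upper bounds in [4] and the lower bounds in [5].

Tu, Boczar and Recht [6] prove lower bounds for $\mathcal H_\infty$-norm estimation by hiding a peak at a random frequency. We use their device in Theorem 1.3(b).

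### 2.2 Nonlinear and adaptive control

Nonlinear feedback cannot lower the optimal $\ell_2$ gain of a known linear plant [7]. Under uncertainty it can improve asymptotic performance, where the adaptation transient is not charged [8].

Minimax adaptive control does charge the transient. Rantzer [9] and Kjellqvist and Rantzer [10] give gain bounds for finite model sets, and Chen et al. [11] treat unknown systems with state feedback. Those bounds include a price for adaptation. Here the uncertainty is infinite-dimensional, and the price is at most $\varepsilon$.

That preview brings the $\mathcal H_\infty$ cost down to its noncausal value is studied in [12]. Our controller is given no preview.

### 2.3 Prediction and multipliers

The predictability of narrowband signals underlies the adaptive line enhancer [13]. Our predictor uses the squared $p$-norm potential of online learning [14], applied to the Fourier transform. Its guarantee is a pathwise form of a martingale inequality, in the sense of [15]. Factoring a noncausal multiplier is an idea of Zames and Falb [16], and our continuation argument is that of Megretski and Rantzer [17].

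### 2.4 Sequential identification

Alternating model fitting with control-oriented experiments is a classical strategy [18]. We analyze it through online estimation with exponential weights, as in [19]. Ostrovskii [20] gives a tractable, nearly optimal estimator for sequences that obey an unknown linear recurrence. We use a covering argument instead, because our inputs are adaptive.

## 3 A Nonlinear Element with Preview

This section builds the only nonlinear part of the controller. Section 4 uses it to prove Theorem 1.1. Section 5 proves Theorem 1.2, and Section 6 proves Theorems 1.3 and 1.4.

A *factorization* of a square real rational function $M$ is an identity $M=M_-^*M_+$ on $\mathbb T$ with $M_\pm,M_\pm^{-1}\in\mathcal{RH}_\infty$. We first bound scalar factors independently of their degree, by a classical argument on conjugate functions [21, Ch. VII].

**Lemma 3.1.** Let $M$ be scalar and real rational, with $|M-\mu|\le\vartheta\mu$ on $\mathbb T$ for some $\mu>0$ and $\vartheta\in(0,1)$. Let $s>0$ satisfy $\beta:=(s/2)\arcsin\vartheta<\pi/2$. Then $M$ has a factorization, and

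$$\|M_+\|_s\|M_+^{-1}\|_s\le\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^{1/2}(\cos\beta)^{-2/s}.$$

*Proof.* Since $M$ has winding number zero, sorting its poles and zeros gives a factorization. The function $M_+/M_-$ is analytic outside the disc and equals $M/|M_-|^2$ on $\mathbb T$. It therefore has positive real part, and $h=(M_+/M_-)^{s/2}$ is analytic outside the disc with $|\arg h|\le\beta$. Hence

$$\cos\beta\int|h|^{\pm1}\le\operatorname{Re}\int h^{\pm1}\le|h(\infty)|^{\pm1}.$$

Multiply the two inequalities and use $|h|=|M_+|^s/|M|^{s/2}$. ∎

The next proposition gives an element whose output is known $L$ steps in advance, and whose dissipation controls the spectral peaks of its input.

**Proposition 3.2.** Let $M=M_-^*M_+$ be a factorization. Fix an integer $L\ge0$, a number $\lambda>0$, and exponents $2<p<\infty$, $2<s\le\infty$ with $1/p+1/s\le1/2$. Let $A\ge4(p-1)^2(L+1)^2\|M_+\|_s^2$. There is a map $w=\mathcal N(x)$ with the following properties.

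(a) $w_t$ depends only on $[x]_{t-L}$, and $w_t=0$ for $t\le L$.

(b) If $x,w\in\ell_2$, then $2\langle w,Mx\rangle\ge\lambda\big(\|M_+x\|_p^2-A\|x\|^2\big)$.

(c) If $M+M^*\succeq2\lambda AI$ and $x+w\in\ell_2$, then $\|x\|\le2\|M\|_\infty\|x+w\|/(\lambda A)$.

*Proof.* Let $\Phi(f)=\frac12\|f\|_p^2$. Its derivative is

$$D\Phi(f)[h]=\|f\|_p^{2-p}\langle|f|^{p-2}f,h\rangle,\qquad D\Phi(0)=0.$$

For $f\ne0$, convexity, differentiation and Hölder's inequality give

$$0\le D^2\Phi(f)[h,h]\le(p-1)\|f\|_p^{2-p}\int|f|^{p-2}|h|^2\le(p-1)\|h\|_p^2.$$

So $D\Phi$ is $(p-1)$-Lipschitz on $L^p$. Put $\xi=M_+x$, and define $\nu$ and $w$ by

$$\nu_t^{\mathsf T}h=D\Phi([\xi]_{t-L})[hz^{-t}]\ \text{ for all real vectors }h,\qquad w=2\lambda M_-^{-1}\nu.$$

Property (a) holds because $M_+$ and $M_-^{-1}$ are causal.

Every point of the segment from $[\xi]_t$ to $[\xi]_{t+1}$ is within $\sum_{j=0}^L|\xi_{t-j}|$ of $[\xi]_{t-L}$ in $L^p$. Therefore

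$$\Phi([\xi]_{t+1})-\Phi([\xi]_t)\le\nu_t^{\mathsf T}\xi_t+(p-1)|\xi_t|\sum_{j=0}^L|\xi_{t-j}|.$$

Sum over $t<T$ and put $B=(p-1)(L+1)$. This gives

$$\tfrac12\|[\xi]_T\|_p^2\le\langle\nu,[\xi]_T\rangle+B\|[\xi]_T\|^2.$$

Let $x'=M_+^{-1}[\xi]_T$, which agrees with $x$ before time $T$. By Hölder's inequality,

$$4B\|[\xi]_T\|^2\le4B\|[\xi]_T\|_p\|M_+\|_s\|x'\|\le\|[\xi]_T\|_p^2+A\|x'\|^2.$$

Combining the last two displays,

$$2\langle M_-w,[\xi]_T\rangle\ge\lambda\big(\|[\xi]_T\|_p^2-A\|x'\|^2\big).\tag{3.1}$$

Letting $T\to\infty$ and applying Fatou's lemma proves (b).

For (c), causality of $M_-$ gives $\langle M_-x,[\xi]_T\rangle=\langle x',Mx'\rangle\ge\lambda A\|x'\|^2$. Together with (3.1), this yields

$$\langle x+w,Mx'\rangle=\langle M_-(x+w),[\xi]_T\rangle\ge\tfrac12\lambda A\|x'\|^2.$$

Since $\|[x]_T\|\le\|x'\|$ for every $T$, (c) follows. ∎

Frequency-domain estimates apply only to signals already known to be in $\ell_2$. The following standard lemma [17] removes this restriction.

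**Lemma 3.3.** Let $\mathcal S$ be a causal map with finite gain, and let $\Lambda\in\mathcal{RH}_\infty$ be strictly causal. Consider the equation $\zeta=\mathcal S(e+\tau\Lambda\zeta)$ for $e\in\ell_2$ and $\tau\in[0,1]$. Suppose every solution in $\ell_2$ satisfies $\|\zeta\|\le C_0\|e\|$, with $C_0$ independent of $\tau$. Then every solution is in $\ell_2$.

*Proof.* Strict causality gives a unique causal solution map $\mathcal S_\tau$. The claim holds at $\tau=0$. Suppose it holds at $\tau$. The solution at $\tau'$ satisfies $\zeta=\mathcal S_\tau(e+(\tau'-\tau)\Lambda\zeta)$, so by causality

$$\|[\zeta]_T\|\le C_0\|e\|+C_0|\tau'-\tau|\,\|\Lambda\|_\infty\|[\zeta]_T\|.$$

The claim therefore extends from $0$ to $1$ in steps of fixed length. ∎

## 4 Robust Controller Design

Write

$$a=\begin{bmatrix}W_1\\0\end{bmatrix},\qquad b_G=\begin{bmatrix}W_1G\\W_2\end{bmatrix},\qquad R_G=\frac{|W_1W_2|}{|b_G|}.$$

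Then $v=ad+b_Gu$ and $b_{G+\Delta}=b_G+a\Delta$. For $G\in\mathcal P$ we have $\|R_G\|_\infty\le J_{\rm pt}$.

### 4.1 The problem for a known plant

We recall the Hankel–Toeplitz description of the optimal gain [22, 7]. Fix $G$ and drop it from the notation. For $d\in\ell_2$, let $u_d$ minimize $\|ad+bu\|$ over $u\in\ell_2$, and put $v_d=ad+bu_d$.

**Lemma 4.1.**

(a) The sequence $b^*v_d$ is supported on $t<0$, and $\|u_d\|\le C\|d\|$. For all $u\in\ell_2$,
$$\|ad+bu\|^2=\|v_d\|^2+\|b(u-u_d)\|^2.$$

(b) $J^\star=\sup_{\|d\|=1}\|v_d\|\ge\|R\|_\infty$. If $\gamma'\ge J^\star$ and $\gamma'>\|R\|_\infty$, then some $Q\in\mathcal{RH}_\infty$ has $\|a+bQ\|_\infty\le\gamma'$.

(c) Suppose $J^\star>\|R\|_\infty$. Then $(J^\star)^2$ is an isolated eigenvalue of finite multiplicity of the quadratic form $\|v_d\|^2$. Each corresponding eigenvector $f$ lies in $\mathcal{RH}_\infty$, as do $u_f$ and $v_f$, and $a^*v_f-(J^\star)^2f$ is supported on $t<0$.

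*Proof.* Part (a) is the projection theorem, together with $\|W_2u_d\|\le\|v_d\|\le\|ad\|$.

Let $\Pi_+$ and $\Pi_-$ project onto times $t\ge0$ and $t<0$. Take a spectral factor $F$ with $F^{\pm1}\in\mathcal{RH}_\infty$ and $|F|=|b|$, and put $X=b^*a/\bar F$. Completing the square gives

$$|ad+bu|^2=R^2|d|^2+|Fu+Xd|^2.\tag{4.1}$$

Thus $u_d=-F^{-1}\Pi_+(Xd)$ and $\|v_d\|^2=\|Rd\|^2+\|\Gamma d\|^2$, where $\Gamma d=\Pi_-(Xd)$ is a Hankel operator of finite rank.

A controller of finite gain produces $u\in\ell_2$, so $J^\star\ge\sup_{\|d\|=1}\|v_d\|\ge\|R\|_\infty$. Conversely, let $\gamma'$ be at least this supremum and larger than $\|R\|_\infty$. Take a spectral factor $B$ with $|B|^2=\gamma'^2-R^2$. Then $\|\Gamma B^{-1}\|\le1$. Nehari's theorem says that the norm of a Hankel operator with real rational symbol equals the distance of the symbol from $\mathcal{RH}_\infty$, and that this distance is attained [23]. It gives $Q\in\mathcal{RH}_\infty$ with $|X+FQ|\le|B|$. By (4.1), $\|a+bQ\|_\infty\le\gamma'$. The controller $Q/(1+GQ)$ realizes $u=Qd$, which proves (b).

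For (c), the operator of the form is $d\mapsto\Pi_+(a^*v_d)=\Pi_+(R^2d)+\Gamma^*\Gamma d$. Its spectrum above $\|R\|_\infty^2$ is discrete. With $\gamma'=J^\star$, the eigenvalue equation becomes $f=B^{-1}\Pi_+(\bar B^{-1}\Gamma^*\Gamma f)$. The range of $\Gamma^*$ lies in $\mathcal{RH}_\infty$, so $f$, $u_f$ and $v_f$ do as well. ∎

### 4.2 A noncausal design for the band

The next lemma gives the usual robust performance inequality, for a filter that is allowed to look ahead.

**Lemma 4.2.** If $\gamma>J_{\rm pt}$, there are $\vartheta\in(0,1)$ and a real trigonometric polynomial $q=\sum_{|t|\le L}q_tz^{-t}$ such that

$$|a+b_{G_0}q|/\gamma+\kappa|q|\le\vartheta\quad\text{on }\mathbb T.\tag{4.2}$$

*Proof.* Put $g=G_0(1-\kappa/|G_0|)_+$, with $g=0$ where $G_0=0$. Let

$$k=-\bar g\,|W_1/W_2|^2,\qquad q^\circ=\frac k{1+|kG_0|}.$$

Direct calculation gives

$$|a+b_{G_0}q^\circ|=\frac{|W_1|\sqrt{1+|kg|}}{1+|kG_0|},\qquad1-\kappa|q^\circ|=\frac{1+|kg|}{1+|kG_0|}>0.$$

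The ratio of these two quantities is the function maximized in (1.1). So the left side of (4.2) is strictly below one at $q^\circ$. Since $q^\circ$ is continuous and conjugate symmetric, a Fejér mean of high enough order is the required $q$. ∎

Fix $q$, $L$, $\vartheta$ and an exponent $s\in(2,\pi/\arcsin\vartheta)$. Define $p$ by $2/p+1/s=1/2$. None of these depends on the model.

### 4.3 The controller and the test input

Let $\widehat G\in\mathcal P$ and $\gamma_0=J_\gamma(\widehat G)$, so that $\gamma\le\gamma_0\le\max\{\gamma,\|W_1\|_\infty\}$. By Lemma 4.1(b), choose $Q\in\mathcal{RH}_\infty$ with $\|a+b_{\widehat G}Q\|_\infty\le\gamma_0$. In particular, $\|Q\|_\infty\le C$. Define

$$H_0=a+b_{\widehat G}Q,\qquad H_1=a+b_{G_0}q,\qquad E_G=1-(G-G_0)q,$$

and the multiplier

$$M=\gamma_0^2\,\overline{E_{\widehat G}}-H_1^*H_0.$$

For every $G\in\mathcal P$, (4.2) gives

$$|E_G-1|\le\kappa|q|\le\vartheta,\qquad\gamma_0|E_G|-|H_1|\ge\gamma_0(1-\vartheta).\tag{4.3}$$

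Using $|H_0|\le\gamma_0$ as well, we obtain

$$|M-\gamma_0^2|\le\vartheta\gamma_0^2,\qquad\operatorname{Re}(ME_{\widehat G})\ge\gamma_0^2(1-\vartheta)^2.\tag{4.4}$$

Factor $M$ by Lemma 3.1, and scale the factors so that $\|M_+^{-1}\|_s=1$. Then $\|M_+\|_s\le C$, so one constant $A$ serves in Proposition 3.2 for all models. The test input is

$$\psi:=M_+^{-1}.$$

For a small constant $c_0$, put $\lambda=c_0\varepsilon/A$. The controller is defined by

$$y=(1+\widehat GQ)x+(1+G_0q)w,\qquad w=\mathcal N(x),\qquad u=Qx+qw.\tag{4.5}$$

By Proposition 3.2(a), $qw$ is a strictly causal function of $x$. The first equation therefore determines $x_t$ from $y_t$ and the past, so (4.5) is a causal map $y\mapsto u$. It applies the causal design $Q$ to $x$ and the noncausal design $q$ to $w$.

### 4.4 Proof of Theorem 1.1

Let $G\in\mathcal P$ and $\Delta=G-\widehat G$, so that $|\Delta|\le2\kappa$. In closed loop,

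$$v=H_0x+H_1w,\qquad d=(1-\Delta Q)x+E_Gw.$$

**Two pointwise inequalities.** At each frequency,

$$\begin{aligned}|v|^2-\gamma_0^2|d|^2+2\operatorname{Re}(\bar wMx)={}&\big(|H_0|^2-\gamma_0^2|1-\Delta Q|^2\big)|x|^2+\big(|H_1|^2-\gamma_0^2|E_G|^2\big)|w|^2\\&+2\gamma_0^2\operatorname{Re}\Big(\bar w\big(\overline{E_{\widehat G}}-\overline{E_G}(1-\Delta Q)\big)x\Big).\end{aligned}$$

The three terms on the right are at most $C|\Delta||x|^2$, $-c|w|^2$ and $C|\Delta||w||x|$. The second bound uses (4.3), and the third uses $E_G=E_{\widehat G}-\Delta q$. Since $\Delta$ is bounded, there is a constant $C_1$ with

$$|v|^2-\gamma_0^2|d|^2+2\operatorname{Re}(\bar wMx)\le C_1|\Delta||x|^2.\tag{4.6}$$

For $\tau\in[0,1]$, put $E_\tau=1-\tau+\tau E_G$ and $d_\tau=(1-\tau\Delta Q)x+E_\tau w$. Then $|E_\tau-1|\le\vartheta$. By (4.4),

$$\operatorname{Re}(ME_\tau)=\operatorname{Re}\big((1-\tau)M+\tau ME_{\widehat G}-\tau M\Delta q\big)\ge c-C|\Delta|.$$

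Substitute $w=(d_\tau-(1-\tau\Delta Q)x)/E_\tau$. After enlarging $C_1$, we get a constant $c_1>0$ with

$$2\operatorname{Re}(\bar wMx)\le C_1|d_\tau||x|-c_1|x|^2+C_1|\Delta||x|^2.\tag{4.7}$$

**Absorbing the model error.** With $\xi=M_+x$, Hölder's inequality gives

$$\int|\Delta||x|^2=\int|\Delta\psi||\psi||\xi|^2\le\|\Delta\psi\|\,\|\xi\|_p^2.$$

Assume $\|\Delta\psi\|\le\lambda/C_1$, which is a bound of the form $c\varepsilon$. For $x,w\in\ell_2$, Proposition 3.2(b) then gives

$$2\langle w,Mx\rangle\ge C_1\int|\Delta||x|^2-c_0\varepsilon\|x\|^2.\tag{4.8}$$

**Stability.** Take $c_0\le\min\{c_1/2,(1-\vartheta)\gamma^2\}$. Integrating (4.7) and using (4.8) shows that $\|x\|\le C\|d_\tau\|$ whenever $x,w\in\ell_2$. Then also $\|w\|\le C\|d_\tau\|$.

By Proposition 3.2(c), the causal map $\mathcal S:x+w\mapsto(x,z^Lw)$ has finite gain. Moreover,

$$x+w=d_\tau+\tau\Lambda\begin{bmatrix}x\\z^Lw\end{bmatrix},\qquad\Lambda=\begin{bmatrix}\Delta Q&(G-G_0)qz^{-L}\end{bmatrix},$$

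and $\Lambda$ is stable and strictly causal. Lemma 3.3 shows that every $d\in\ell_2$ produces $x,w\in\ell_2$, with $\|x\|\le C\|d\|$.

**Performance.** Integrating (4.6) and using (4.8),

$$\|v\|^2\le\gamma_0^2\|d\|^2+c_0\varepsilon\|x\|^2\le(\gamma_0^2+Cc_0\varepsilon)\|d\|^2.$$

Here $C$ does not depend on $c_0$. For small $c_0$ we conclude that $J(G,K)\le\gamma_0+\varepsilon/2$.

**Optimality.** It remains to show $\gamma_0\le J_\gamma(G)+\varepsilon/2$. This is clear if $\gamma_0=\gamma$. Otherwise $\gamma_0=J^\star(\widehat G)>\|R_{\widehat G}\|_\infty$, and Lemma 4.1(c) supplies a unit eigenvector $f$ for $\widehat G$. Since $\|H_0f\|\le\gamma_0=\|v_f\|$, Lemma 4.1(a) gives $v_f=H_0f$.

We claim that $\psi$ dominates $f$. From $H_1=aE_{\widehat G}+b_{\widehat G}q$ we get

$$Mf=\overline{E_{\widehat G}}\,(\gamma_0^2f-a^*v_f)-\bar q\,b_{\widehat G}^*v_f.$$

Both $\overline{E_{\widehat G}}$ and $\bar q$ are supported on $t\le L$. By Lemma 4.1, $Mf$ is supported on $t<L$. The same is true of $M_+f=Mf/\overline{M_-}$, which is also causal. It thus has at most $L$ coefficients, each bounded by $\|M_+f\|_1\le\|M_+\|_s$. This proves $|f|\le C|\psi|$.

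Let $u$ minimize $\|af+b_Gu\|$ over $\ell_2$. Then

$$J^\star(G)\,\gamma_0\ge\langle af+b_Gu,v_f\rangle=\gamma_0^2+\langle a\Delta u,H_0f\rangle\ge\gamma_0^2-C\|\Delta\psi\|.$$

Reducing the constant $c$ in the theorem completes the proof. ∎

## 5 System Identification with Adaptive Inputs

The test input depends on the model, and the model depends on the data. We resolve this by always applying the test input of the current model. Three lemmas prepare the analysis. Throughout, $\eta\in(0,1)$ and $B_0=\|G_0\|_\infty+\|\kappa\|_\infty$.

### 5.1 Finite truncation without a stability radius

**Lemma 5.1.** There is an integer $T$, with $2n\le T\le Cn^2\eta^{-C}$, for which the following holds. For every real signal $\psi$ with $\|\psi\|_s\le1$ there is $\widetilde\psi\in\mathbb R^T$ with $\|\widetilde\psi\|\le1$ such that

$$\|\Delta\psi\|\le\|[\Delta\widetilde\psi]_T\|+\eta$$

whenever $\Delta$ is a difference of two convex combinations of plants in $\mathcal P_n$.

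*Proof.* The Hankel matrix of a plant in $\mathcal P_n$ has rank at most $n$ and norm at most $B_0$. Its squared Frobenius norm is $\sum_t tg_t^2$, where $g$ is the impulse response. Hence $\sum_tt\Delta_t^2\le4nB_0^2$.

Let $D$ be the Fejér mean with coefficients $(1-t/r)_+\Delta_t$. Then $\|D\|_\infty\le2B_0$ and $\|\Delta-D\|^2\le4nB_0^2/r$. By (1.3), some $r\le Cn\eta^{-2s/(s-2)}$ ensures $\|(\Delta-D)\phi\|\le\eta/3$ for all $\phi$ with $\|\phi\|_s\le1$.

By the Fejér–Riesz theorem, the Fejér mean of order $r'$ of $|\psi|^2$ equals $|\widetilde\psi|^2$ for a real sequence $\widetilde\psi$ of length $r'$. Averaging does not increase the $L^{s/2}$ norm, so $\|\widetilde\psi\|_s\le1$. At lag $j$, the Fourier coefficients of $|\psi|^2$ and $|\widetilde\psi|^2$ differ by at most $|j|/r'$. Since $|D|^2$ has only lags $|j|<r$,

$$\big|\|D\psi\|^2-\|D\widetilde\psi\|^2\big|\le4B_0^2r^2/r'.$$

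Choose $r'$ to make this at most $\eta^2/9$, and let $T=\max\{r+r',2n\}$. Then $D\widetilde\psi=[D\widetilde\psi]_T$, and the triangle inequality gives the claim. ∎

### 5.2 A finite set of candidate models

**Lemma 5.2.** There is a finite set $\mathcal C\subset\mathcal P_n$ with $\log|\mathcal C|\le Cn\log(2T/\eta)$ and the following property. Each $G\in\mathcal P_n$ has a $G^\circ\in\mathcal C$ with $\|[(G-G^\circ)u]_T\|\le\eta$ for all $\|u\|\le1$.

*Proof.* The coefficients $g_t$, $t<T$, are polynomials of degree at most $T$ in the $2n$ numerator and denominator coefficients of $G$. Compare each $g_t$ with each point of a grid of spacing $\eta/T$ covering $[-B_0,B_0]$. This gives $S$ polynomials, where $2n\le S\le CT^2/\eta$.

By Warren's bound [24], $S\ge k$ polynomials of degree at most $T$ in $k$ variables have at most $(8eTS/k)^k$ sign patterns in $\{-,0,+\}^S$. Choose one plant for each pattern that occurs in $\mathcal P_n$. Two plants with the same pattern differ by at most $\eta/T$ in each of their first $T$ coefficients. ∎

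### 5.3 Online estimation

Let $\ell_i(G')=\|Y_i-[G'u_i]_T\|^2/(4\sigma^2)$. Let $\pi_i$ be the distribution on $\mathcal C$ proportional to $\exp(-\sum_{j<i}\ell_j)$, and let $\widehat G_i$ be its mean. The band is convex, so $\widehat G_i\in\mathcal P$. Its order may be very large, which Theorem 1.1 permits.

**Lemma 5.3.** Let $G\in\mathcal P_n$, $\sigma^2\ge\eta$ and $m_0\ge\sigma^2\eta^{-2}\log(2|\mathcal C|/\delta')$. For any adaptively chosen inputs with $\|u_i\|\le1$, with probability at least $1-\delta'$,

$$\frac1{m_0}\sum_{i=1}^{m_0}\|[(G-\widehat G_i)u_i]_T\|\le C_2\eta,$$

where $C_2$ depends only on $B_0$.

*Proof.* Put $D_i(G')=\|[(G-G')u_i]_T\|$. Conditionally on the past and on $u_i$,

$$\mathbb E\,e^{\ell_i(G)-\ell_i(G')}=e^{-D_i(G')^2/8\sigma^2},\qquad\mathbb E\,e^{\ell_i(G')-\ell_i(G)}=e^{3D_i(G')^2/8\sigma^2}.\tag{5.1}$$

Let $\varphi(D)=1-e^{-D^2/8\sigma^2}$ and $h_i=\mathbb E_{G'\sim\pi_i}\varphi(D_i(G'))$. Define

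$$Z_i=\frac1{|\mathcal C|}\sum_{G'\in\mathcal C}\exp\sum_{j\le i}\big(\ell_j(G)-\ell_j(G')\big).$$

The conditional mean of $Z_i/Z_{i-1}$ is $1-h_i$. Hence $Z_i\exp\sum_{j\le i}h_j$ is a nonnegative supermartingale starting at one. Apply Markov's inequality to it, and bound $Z_{m_0}$ below by the term of $G^\circ$. Control that term by a second use of Markov's inequality and the second identity in (5.1). With probability at least $1-\delta'$,

$$\sum_ih_i\le\log|\mathcal C|+2\log\frac2{\delta'}+\frac{3m_0\eta^2}{8\sigma^2}\le\frac{3m_0\eta^2}{\sigma^2}.$$

For $0\le D\le2B_0$ we have $D\le4\sigma\sqrt{\varphi(D)}+4B_0\varphi(D)$. By Jensen's inequality, the average error is at most $4\sqrt3\,\eta+12B_0\eta^2/\sigma^2\le C_2\eta$. ∎

### 5.4 Proof of Theorem 1.2

Let $\eta$ be a small constant multiple of $\varepsilon$. By adding artificial noise, we may replace $\sigma^2$ with $\max\{\sigma^2,\eta\}$. Put $k=\lceil\log_2(2/\delta)\rceil$ and $\delta'=\delta/(2k+2)$, and take the least $m_0$ allowed by Lemma 5.3.

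First run $m_0$ rounds, in which $u_i$ is the truncated test input $\widetilde\psi$ of $\widehat G_i$. Call $\|[(G-\widehat G_i)u_i]_T\|$ the error of round $i$. By Lemma 5.3, at least half of the rounds have error at most $2C_2\eta$. Draw $k$ rounds independently and uniformly. With probability at least $1-\delta/2$, one of them has error this small.

For each drawn round $i$, restart the estimator and run it $m_0$ times with the constant input $u_i$. By Lemma 5.3 and convexity, the average of the resulting models predicts $[Gu_i]_T$ to within $C_2\eta$. This estimates the error of round $i$ to within $C_2\eta$. Select the drawn round with the least estimate. Its error is at most $4C_2\eta$.

By Lemma 5.1, the selected model and its test input satisfy $\|(G-\widehat G_i)\psi\|\le(4C_2+1)\eta\le c\varepsilon$. Its controller is $\varepsilon$-good by Theorem 1.1. The failure probability is at most $(k+1)\delta'+\delta/2=\delta$. The number of experiments is $(k+1)m_0$, which obeys the stated bound by Lemma 5.2. ∎

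## 6 Proof of the Lower Bounds

We use three facts repeatedly. First, if a disturbance $e$ produces $(y,u,v)$ in the loop $(G,K)$, then $e-\Delta u$ produces the same signals in the loop $(G+\Delta,K)$. Hence

$$\|v\|\le J(G+\Delta,K)\,\|e-\Delta u\|.\tag{6.1}$$

By causality this also holds for truncated norms.

Second, if $\mathbb P_G$ is the law of the data under $G$, the chain rule gives

$$\mathrm{KL}(\mathbb P_G,\mathbb P_{G'})\le\frac1{2\sigma^2}\sum_{i=1}^m\mathbb E_G\|(G-G')u_i\|^2.\tag{6.2}$$

Third, the second-order resonance with impulse response

$$\Delta_t=2h(1-\rho)\rho^{t-1}\cos(\omega t+\phi),\qquad t\ge1,\tag{6.3}$$

has $\|\Delta\|_\infty\le2h$ and $|\Delta(e^{i\omega})-he^{i\phi}|\le h(1-\rho)/|1-\rho e^{-2i\omega}|$.

### 6.1 Perturbations of the optimal gain

In Sections 6.1–6.3 we assume the hypothesis of Theorem 1.3. Write $J_0=J^\star(G_0)$ and $b=b_{G_0}$. Let $f$ be a unit eigenvector for $G_0$ from Lemma 4.1(c).

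**Lemma 6.1.** We have $u_f\ne0$. Moreover, there is $\varrho\in(0,1)$ such that every strictly causal $\Delta\in\mathcal{RH}_\infty$ satisfies

$$J_\gamma(G_0+\Delta)\le J_0+C\sum_t\varrho^t|\Delta_t|+C\|\Delta\|_\infty^2.$$

*Proof.* If $u_f=0$, then $(|W_1|^2-J_0^2)f$ is supported on $t<0$. The same then holds for the real-valued function $(|W_1|^2-J_0^2)|f|^2$, which must therefore vanish. Since $f$ is rational and nonzero, this contradicts $J_0<\|W_1\|_\infty$.

Split a unit vector $d$ into $d'$ in the top eigenspace and $d''$ orthogonal to it. Use the input $u_d$ on the perturbed plant. The spectral gap gives

$$\|v_d+a\Delta u_d\|^2\le J_0^2-c\|d''\|^2+2\langle v_{d'},a\Delta u_{d'}\rangle+C\|\Delta\|_\infty\|d''\|+C\|\Delta\|_\infty^2.$$

The signals $v_{d'}$ lie in a finite-dimensional subspace of $\mathcal{RH}_\infty$, so $|\langle v_{d'},z^{-t}au_{d'}\rangle|\le C\varrho^t$. Maximize over $\|d''\|$, and use Lemma 4.1(b) and $\gamma\le J_0$. ∎

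### 6.2 Arbitrary controllers: Theorem 1.3(a)

We construct a disturbance that is correlated with the model error but that the controller cannot predict. The constants are chosen in the following order: a small $\beta$, then $A_0$, then a large ratio $h/\varepsilon$. Finally $k$ is taken large and $\varepsilon$ small.

**The prior.** Since $f$ and $u_f$ are rational and nonzero, some integer $j$ has $\chi:=\langle z^jf,u_f\rangle\ne0$. Let $k=\lfloor(n-\deg G_0)/4\rfloor>|j|$. For $\theta\in\mathbb R^k$, put $S_\theta=k^{-1/2}\sum_{i=0}^{k-1}\theta_iz^{-i}$. Draw $\theta$ from $N(0,I_k)$ conditioned on $\|S_\theta\|_\infty\le A_0$, and set

$$G=G_0+\Delta,\qquad\Delta=hz^{-3k}S_\theta.$$

Then $G\in\mathcal P_n$, and $J_\gamma(G)\le J_0+\varepsilon$ by Lemma 6.1.

The norm $\|S_\theta\|_\infty$ is at most twice the maximum of $|S_\theta|$ over $\lceil4\pi k\rceil$ equally spaced points [25]. Šidák's inequality [26] states that centered jointly Gaussian variables satisfy $\mathbb P(\bigcap_i\{|Z_i|\le t\})\ge\prod_i\mathbb P(|Z_i|\le t)$. Apply it to the real and imaginary parts of $S_\theta$ at those points. For large $A_0$, the conditioning event has probability at least $e^{-\beta k}$, for every $k$.

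**A coupling.** Suppose $m\le2\beta\sigma^2k/(A_0h)^2$. By (6.2), the mutual information between $\theta$ and the data is at most $\beta k$. The expected KL divergence of the posterior from $N(0,I_k)$ is therefore at most $2\beta k$.

Talagrand's inequality [27] bounds the squared 2-Wasserstein distance from $N(0,I_k)$ by twice this divergence. Applied to each posterior, it gives $\theta'\sim N(0,I_k)$, independent of the data and of the learner's randomness, such that

$$\mathbb E\|S_\theta-S_{\theta'}\|^2\le4\beta.\tag{6.4}$$

**The response is nearly forced.** If $K$ is $\varepsilon$-good for some plant in the support of the prior, then the truncated form of (6.1) and $\|[u]_T\|\le C\|[v]_T\|$ give

$$J(G_0,K)\le J_0+Ch.\tag{6.5}$$

We may assume that the learner's output always satisfies (6.5), since replacing any other output cannot increase the failure probability.

Let $\varphi_1=\operatorname{sgn}(\chi)z^{j-3k}S_{\theta'}$ and $\varphi=1+\varphi_1$. Apply $e=\varphi f$ to the loop $(G_0,K)$, and let $u,v$ be the response. Then $v=\varphi v_f+b(u-\varphi u_f)$, and $\mathbb E|\varphi|^2=2$ at every frequency.

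We claim that $\mathbb E\langle\varphi\,b^*v_f,\,u-\varphi u_f\rangle=0$. The constant term of $\varphi$ contributes zero, because $b^*v_f$ is supported on $t<0$. The term containing $\theta'_i$ is supported on times before $\theta_i'$ enters $e$. At those times $u-\varphi u_f$ is independent of $\theta'_i$, which has mean zero. This proves the claim, and so

$$\mathbb E\|v\|^2=2J_0^2+\mathbb E\|b(u-\varphi u_f)\|^2.\tag{6.6}$$

Together with (6.5), this gives $\mathbb E\|u-\varphi u_f\|^2\le Ch$.

**The model error helps the disturbance.** Expand

$$\langle e,\Delta u\rangle=\langle\varphi_1f,\Delta u_f\rangle+\langle f,\Delta\varphi u_f\rangle+\langle\varphi_1f,\Delta\varphi_1u_f\rangle+\langle e,\Delta(u-\varphi u_f)\rangle.$$

By (6.4), the first term has mean at least $h(|\chi|-2\sqrt\beta\|u_f\|_\infty)$. Because $\Delta$ contains a delay of $3k$, the second and third terms involve only the tail $f-[f]_{2k}$. Their means are at most $Ch\|f-[f]_{2k}\|$ in absolute value. The mean of the last term is $O(h^{3/2})$. Hence $\mathbb E\langle e,\Delta u\rangle\ge|\chi|h/2$.

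Let $U=\|v\|^2-(J_0+2\varepsilon)^2\|e-\Delta u\|^2$. By (6.6),

$$\mathbb EU\ge J_0^2|\chi|h-8\varepsilon(J_0+\varepsilon)-Ch^2\ge ch.$$

By (6.5), $U\le Ch\|e\|^2$ always. By (6.1), $U\le0$ when the learner succeeds. Since $\mathbb E\|e\|^4\le C$, the Cauchy–Schwarz inequality gives $ch\le Ch\,\mathbb P(\text{failure})^{1/2}$.

The failure probability is thus bounded below by a constant, unless $m>2\beta\sigma^2k/(A_0h)^2\ge c\sigma^2n/\varepsilon^2$. ∎

### 6.3 Linear controllers: Theorem 1.3(b)

**A good linear controller has little slack at many frequencies.** Let $K$ be linear and $\varepsilon$-good for $G_0$. Its closed-loop map $\mathbf Q:e\mapsto u$ is lower triangular with norm at most $C$. By linearity we may use complex signals.

Let $e_\omega$ have entries $N^{-1/2}e^{i\omega t}$ for $0\le t<N$. Then

$$Q_N(e^{i\omega}):=e_\omega^*\mathbf Qe_\omega=\frac1N\sum_{0\le t'\le t<N}\mathbf Q_{tt'}e^{-i\omega(t-t')}$$

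defines a real causal FIR filter with $\|Q_N\|_\infty\le C$. For $F\in\mathcal{RH}_\infty$, the adjoint of $F$ on $\ell_2$ maps $e_\omega$ to $\overline{F(e^{i\omega})}e_\omega+o(1)$ as $N\to\infty$, uniformly in $\omega$.

Put $H=a+bQ_N$, and let $v$ be the response to $e_\omega$. Pairing each component of $v$ with $e_\omega$, and expanding the square, gives

$$\|v\|\ge|H(e^{i\omega})|-o(1),\qquad\|e_\omega-\Delta\mathbf Qe_\omega\|^2\le1-2\operatorname{Re}(\Delta Q_N)(e^{i\omega})+Ch^2+o(1).\tag{6.7}$$

The second bound is uniform over the resonances (6.3) with fixed $h$ and $\rho$. Fix $N$ so large that the $o(1)$ terms are at most $\varepsilon$.

Then $|H|\le J_0+2\varepsilon$. On the other hand, Lemma 4.1(a) gives $\|Hf\|^2=J_0^2+\|b(Q_Nf-u_f)\|^2$. Consequently

$$\|Q_Nf-u_f\|^2\le C\varepsilon,\qquad\int\big((J_0+2\varepsilon)^2-|H|^2\big)|f|^2\le C\varepsilon.$$

Since $u_f\ne0$ and $Q_N$ is bounded, there is $c_2>0$ such that $|Q_N|\ge c_2$ on a set of $|f|^2$-measure at least $2c_2$. By Markov's inequality, $|H|\ge J_0-C\varepsilon$ outside a set of $|f|^2$-measure $c_2$. Since $f$ is bounded, both inequalities hold on a set of Lebesgue measure at least $c$.

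**A hidden resonance.** Draw $\omega$ and $\phi$ independently and uniformly, and let $G=G_0+\Delta$ with $\Delta$ as in (6.3). Outside a set of $\omega$ of measure $O(1-\rho)$, we have $|\Delta(e^{i\omega})-he^{i\phi}|\le h/4$. So with probability at least $c$,

$$|H(e^{i\omega})|\ge J_0-C\varepsilon\qquad\text{and}\qquad\operatorname{Re}(\Delta Q_N)(e^{i\omega})\ge c_2h/4.$$

Take $h$ to be a large constant multiple of $\varepsilon$. On this event, (6.1) and (6.7) give $J(G,K)>J_0+2\varepsilon$. For small $\varepsilon$ and $1-\rho$, the plant $G$ belongs to the class in the theorem, and Lemma 6.1 gives $J_\gamma(G)\le J_0+\varepsilon$. Thus $K$ is not $\varepsilon$-good for $G$.

When the data come from $G_0$, the learner's output therefore fails on the random plant $G$ with probability at least some constant $c_3>0$. The coefficients $\Delta_t$ are uncorrelated, so $\mathbb E_{\omega,\phi}|\Delta(z)|^2\le2h^2(1-\rho)$ at every $z\in\mathbb T$. By (6.2),

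$$\mathbb E_{\omega,\phi}\,\mathrm{KL}(\mathbb P_{G_0},\mathbb P_G)\le mh^2(1-\rho)/\sigma^2.$$

By Pinsker's inequality, the average failure probability with data from $G$ is at least $c_3-\sqrt{mh^2(1-\rho)/(2\sigma^2)}$. The claim follows. ∎

### 6.4 Sharpness of the threshold: Theorem 1.4

We find two plants that are nearly indistinguishable and have no common good controller.

Recall that $\|R_{G_0}\|_\infty\le J_\gamma(G_0)<J_{\rm pt}$. By continuity there are a non-real $z_0\in\mathbb T$ and numbers $0<h_1<h_2<\min\{\kappa(z_0),|G_0(z_0)|\}$ with the following property. With all functions evaluated at $z_0$,

$$r_i:=\frac{|W_1|}{\sqrt{1+\alpha g_i^2}}>J_\gamma(G_0),\qquad\text{where }\alpha=|W_1/W_2|^2,\quad g_i=|G_0|-h_i.$$

Let $G_i$ be $G_0$ plus the resonance (6.3) at $z_0$, with height $h_i$ and phase opposite to that of $G_0(z_0)$. As $\rho\to1$, this resonance tends to zero in $\mathcal H_2$ and uniformly away from $\{z_0,\bar z_0\}$, and its peak tends to $h_i$.

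So $G_i$ eventually lies in every band around $G_0$ whose radius at $z_0$ exceeds $h_i$. This includes $\mathcal P$. It also includes bands with threshold arbitrarily close to $r_i$. Theorem 1.1 for those bands, with $\widehat G=G_0$, and (1.3) give $\limsup_{\rho\to1}J_\gamma(G_i)\le r_i$.

Suppose $K$ is $\varepsilon$-good for both plants. Drive the loop $(G_1,K)$ with a long real sinusoid $d$ of unit energy at frequency $z_0$. Below, $o(1)$ refers to letting its length tend to infinity and then $\rho\to1$. By (4.1),

$$\|v\|\ge r_1-o(1),\qquad\|u-q_1d\|\le C\sqrt\varepsilon+o(1),\qquad\text{where }q_1=-b_{G_1}^*a/|b_{G_1}|^2.$$

Evaluating $1-(G_2-G_1)q_1$ at $z_0$ and using (6.1), we obtain

$$r_1\le(r_2+\varepsilon)\Big(\frac{1+\alpha g_1g_2}{1+\alpha g_1^2}+C\sqrt\varepsilon\Big)+o(1).$$

Since $g_1\ne g_2$, the Cauchy–Schwarz inequality gives

$$\frac{r_1}{r_2}=\sqrt{\frac{1+\alpha g_2^2}{1+\alpha g_1^2}}>\frac{1+\alpha g_1g_2}{1+\alpha g_1^2}.$$

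These are incompatible for small fixed $\varepsilon$ and $\rho$ near one.

For fixed $m$ and $T$, the first $T$ coefficients of $G_1-G_2$ tend to zero as $\rho\to1$. So does the total variation distance between the two laws of the data. The learner cannot succeed with probability $2/3$ on both plants. ∎

## 7 Conclusion

Above the threshold (1.1), near-optimal worst-case control requires a model to be accurate on only one input. Under the nondegeneracy condition of Theorem 1.3, the number of experiments is governed by the order of the plant, and dependence on the stability radius is a cost of insisting on linear controllers. Several questions remain.

**Computation.** The element $\mathcal N$ stores its whole past, and the estimator averages over exponentially many models. We do not know whether a finite-memory controller and a polynomial-time estimator can attain the same rate.

**Constants and experiment length.** Our constants depend on the preview length $L$ and the margin $1-\vartheta$, which may deteriorate as $\gamma$ approaches $J_{\rm pt}$. We have not optimized this dependence or the polynomial bound on $T$.

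**MIMO systems.** Appendix A extends the controller to general interconnections, with constants that depend on the nominal model. An analogue of Theorem 1.2 would need bounds that are uniform over models.

## Appendix A: General Interconnections

Consider vector signals related by

$$\begin{bmatrix}r\\v\\e\end{bmatrix}=\begin{bmatrix}P_{ro}&P_{rd}&P_{ru}\\P_{vo}&P_{vd}&P_{vu}\\P_{eo}&P_{ed}&0\end{bmatrix}\begin{bmatrix}o\\d\\u\end{bmatrix},\qquad o=\Delta r,\qquad u=K(e),$$

where $P\in\mathcal{RH}_\infty$ and $P_{ed}$ has full row rank on $\mathbb T$. The Youla parameterization puts a stabilizable nominal plant, stable or not, into this block form. Let $\mathcal D$ be a compact set of pairs $(z,D)$, with $z\in\mathbb T$ and $D$ a complex matrix. Assume that it contains every $(z,0)$ and is closed under $D\mapsto\tau D$ for $\tau\in[0,1]$.

**Theorem A.1.** Suppose the following hold.

(i) Some $Q\in\mathcal{RH}_\infty$ has $\|P_{vd}+P_{vu}QP_{ed}\|_\infty<\gamma$.

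(ii) There is a continuous, conjugate symmetric $q$ on $\mathbb T$ such that, for each $(z,D)\in\mathcal D$, the constant-matrix loop formed by $P(z)$, $o=Dr$ and $u=q(z)e$ is well posed and has gain below $\gamma$.

Then there are $\eta>0$ and one causal controller that achieves $\|v\|\le\gamma\|d\|$ for every strictly causal $\Delta\in\mathcal{RH}_\infty$ with $(z,\Delta(z))\in\mathcal D$ on $\mathbb T$ and $\|\Delta\|_2\le\eta$.

*Proof.* Constants now depend on $P,\mathcal D,Q,q,\gamma$. By compactness we may take $q$ to be a real trigonometric polynomial, of degree $L$ say. At each frequency define

$$\Omega(e,u)=\max\big\{|P_{vd}d+P_{vu}u|^2-\gamma^2|d|^2:\ P_{ed}d=e\big\}.$$

By (i), the objective is strictly concave on $\ker P_{ed}$. The maximizer thus solves a nonsingular linear system, and $\Omega$ is a Hermitian form with real rational coefficients and no poles on $\mathbb T$. It satisfies

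$$\Omega(x,Qx)\le-c|x|^2,\qquad\Omega(w,qw)\le-c|w|^2,\qquad\Omega(0,u)\ge0.$$

Define $M$ by

$$\Omega(x+w,Qx+qw)=\Omega(x,Qx)+\Omega(w,qw)-2\operatorname{Re}(w^*Mx).$$

Setting $w=-x$ shows $M+M^*\succeq2cI$. A real rational matrix function with positive definite real part on $\mathbb T$ has a factorization in the sense of Section 3, by the Gohberg–Krein theorem [28]. Apply Proposition 3.2 with $p=4$, $s=\infty$ and small $\lambda$, and use the controller

$$e=x+w,\qquad w=\mathcal N(x),\qquad u=Qx+qw.$$

Since $u=qe+(Q-q)x$, assumption (ii) makes all signals at a point $(z,D)\in\mathcal D$ uniformly bounded linear functions of $(d,x)$. Consider the form

$$\Psi_D(d,x)=|v|^2-\gamma^2|d|^2+2\operatorname{Re}(w^*Mx).$$

We have $\Psi_D(d,0)\le-c|d|^2$ and $\Psi_0(d,x)\le-c|x|^2$. Also $|\Psi_D-\Psi_0|\le C|D|(|d|+|x|)^2$. By the first bound, the maximizer of $\Psi_D$ over $d$ has $|d|\le C|x|$. Hence

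$$\Psi_D(d,x)\le(-c+C|D|)|x|^2.$$

Now consider the loop $o=\tau\Delta r+d'$ with an additional input $d'$. This input changes $\Psi$ by at most $C|d'|(|d|+|x|+|d'|)$. Moreover, $\int|\Delta||x|^2\le C\eta\|M_+x\|_4^2$. Choose $\eta$ small relative to $\lambda$. Proposition 3.2(b) then shows that every $\ell_2$ solution satisfies

$$\|v\|^2-\gamma^2\|d\|^2+\tfrac c2\|x\|^2\le C\|d'\|\big(\|d\|+\|x\|+\|d'\|\big).$$

All its signals are therefore bounded by $C(\|d\|+\|d'\|)$, uniformly in $\tau$.

At $\tau=0$, the signal $e=P_{eo}d'+P_{ed}d$ does not depend on $u$, so the loop has finite gain by Proposition 3.2(c). Lemma 3.3 shows that all solutions at $\tau=1$ are in $\ell_2$. Setting $d'=0$ gives $\|v\|\le\gamma\|d\|$. ∎
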